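# Distributed Fair k-Center Clustering with Overlapping Groups: A Tight Trade-off between Accuracy and Communication

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Group fair k-Center has a sequential 3-approximation with small additive violation, even when a point may belong to several protected groups. For disjoint groups in doubling metrics, Wu et al. (AAMAS 2024) showed that a distributed algorithm can almost match this ratio. We prove that for overlapping groups the loss caused by distribution is unbounded, and we determine it. With constantly many rounds and communication polynomial in $k$, the number of groups, the number of machines and $\log n$, the optimal approximation ratio is $\Theta(\log n/\log\log n)$. For a larger budget of $B$ bits, with $(\log n)^{\omega(1)}\le B\le n^{o(1)}$ and the other parameters polylogarithmic, the optimal ratio in doubling metrics is $(2+o(1))\log n/\log B$. Our algorithm runs in polynomial time. Our lower bound is unconditional and holds for two machines on the real line. For fair k-Median and k-Means, we show that $n^{o(1)}$ bits force a ratio of $n^{1-o(1)}$.

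## KEYWORDS

Clustering; Fairness; Distributed Algorithms; Communication Complexity

## 1 INTRODUCTION

The k-Center problem asks for $k$ clusters whose largest radius is as small as possible, and a greedy algorithm approximates it within a factor of 2 [13]. In its group fair version, the share of each protected group in each cluster must lie between given bounds.

Protected groups usually overlap. A customer record, for example, has a gender, an age band and an ethnicity, and a clustering may have to respect all three. We write $m$ for the number of groups, $\Delta$ for the largest number of groups containing one point, and $\Gamma$ for the number of distinct membership patterns. There are only $2m$ constraints per cluster, but $\Gamma$ can grow exponentially with the number of attributes. We call this problem Overlapping Group Fair k-Center (OGFkC). We study it when $n$ points are spread over $l$ machines that communicate with a coordinator.

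Chierichetti et al. [10] introduced fair clustering for two groups. For disjoint groups, Bercea et al. [6] gave a 3-approximation with additive violation 1. For overlapping groups, Bera et al. [4] obtained ratio 4 with violation $4\Delta+3$, and Harb and Lam [14] improved the ratio to 3.

In the distributed setting with disjoint groups, Bera et al. [5] achieved ratio 9 in every metric. Wu et al. [21] achieved ratio $3+\epsilon$ with communication $O(kml(4/\epsilon)^D)$ in doubling dimension $D$, and suggested that their method may extend to other fairness constraints. Ceccarello et al. [9] obtained ratio $3+\epsilon$ for overlapping groups by keeping a separate count for each pattern, which costs a factor $\Gamma$. The same factor appears in the coresets of Huang et al. [15] and Bandyapadhyay et al. [2].

On the negative side, Chiplunkar et al. [11] showed that ordinary k-Center cannot be approximated below 4 if each machine sends one small subset of its points. Cohen-Addad et al. [12] proved strong lower bounds for fair clustering in sliding windows, where points expire. To our knowledge, no earlier result rules out a constant-round, constant-factor algorithm for OGFkC with communication polynomial in $k,m,l$ and $\log n$.

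The obstacle to such an algorithm is that a machine can no longer report all its counts. Sampling can miss rare patterns, and an optimal cluster may depend on exactly those patterns. One can hope to repair the errors by enlarging the clusters. The question is how much larger they must become.

**Our Contributions:** We answer this question up to lower-order terms.

- We give an algorithm whose communication does not depend on $\Gamma$. It spreads every optimal cluster over the chosen centers, with shares that decay exponentially in the distance. The resulting assignment is fair, and it is smooth enough that a sample can reproduce its group counts exactly.
- We prove that this rate of decay is optimal, including the leading constant. The hard instance is a chain of pointer chasing gadgets. A fair cluster that stops inside the chain reveals the answer to a hard communication problem.
- We show that fair k-Median and k-Means have no comparable trade-off.

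Table 1 compares the results. An *exchange* consists of one message from each machine to the coordinator, followed by the replies. The two-round algorithms of [5, 21] use one exchange. Logarithms are base 2 unless indicated, and $\tau$ is the cost of an optimal solution without violation.

**Table 1: Distributed group fair k-Center. Here $\Pi=\mathrm{poly}(k,m,l,\log n)$, and $r$ is the number of exchanges.**

| Groups | Metric | Approximation | Communication | Violation | Reference |
|---|---|---|---|---|---|
| disjoint | any | $9$ | $\Pi$ | $7$ | [5] |
| disjoint | doubling | $3+\epsilon$ | $\Pi(4/\epsilon)^D$ | $1$ | [21] |
| overlapping | doubling | $3+\epsilon$ | $\Gamma\,\Pi\,(O(1/\epsilon))^{D}$ | $4\Delta+3$ | [9] |
| overlapping | any | $10\log_B n+19$ | $B\,\Pi$ | $4\Delta+5$ | Theorem 1.1 |
| overlapping | doubling | $(2+4\epsilon)\log_B n+19$ | $B\,\Pi(8/\epsilon)^D$ | $4\Delta+5$ | Theorem 1.1 |
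| overlapping | line | $\ge \frac{2\log(n/\lambda)}{\log(cr^3B)}-10$ | $B$ | $\lambda$ | Theorem 1.2 |

**Theorem 1.1.** *Let $2\le B\le n$, let $\lambda\in[n]$, and let $\epsilon\in(0,2]$. Put $\chi=1$ if $\epsilon=2$, and $\chi=(8/\epsilon)^D$ otherwise. There is a randomized polynomial-time protocol for OGFkC with two exchanges that communicates $O(kl\chi)$ locations and $Bl\chi\cdot\mathrm{poly}(k,m,\log n)$ further bits. With probability at least $1-1/n$, its solution has violation $\lambda+4\Delta+4$ and cost at most*
$$\big((2+4\epsilon)\log_B(n/\lambda)+19\big)\,\tau .$$
*One exchange suffices for the same cost with violation $\lambda+(4\Delta+4)l$.*

**Theorem 1.2.** *There is an absolute constant $c$ with the following property. Let $r\ge1$, $\lambda\in[n]$, $B\ge\log^3 n$ and $1\le\gamma\le\log B$ be integers. Every randomized protocol for OGFkC with $r$ exchanges, $B$ bits and violation $\lambda$ has approximation ratio at least*
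$$\frac{2\log(n/\lambda)}{\log(c\,r^3B)}-10 .$$
*This holds for two machines and points on the real line, with $k=O(\log n)$, $\Delta=O(r\gamma)$ and $m=O\big(r^2\gamma\,(r\gamma+(rB)^{1/\gamma})\log n\big)$.*

**Corollary 1.3.** *Fix the number $r\ge2$ of exchanges.*

*(a) Ratio $O(\log n/\log\log n)$ with violation $4\Delta+5$ is achievable in every metric with communication $\mathrm{poly}(k,m,l,\log n)$. For every polynomial bound of this form there is a constant $\Delta$ for which the ratio must be $\Omega(\log n/\log\log n)$, even with violation $n^{0.99}$.*

*(b) Consider inputs of constant doubling dimension, including the line, with $O(\log n)$-bit locations and $k,m,l\le\log^4n$. If $(\log n)^{\omega(1)}\le B\le n^{o(1)}$, the optimal ratio with $B$ bits and violation $4\Delta+5$ is $(2+o(1))\log n/\log B$.*

*(c) Every constant ratio requires $\Omega(\Gamma)$ bits, even for $k=O(1)$, $m=O(\log^2\Gamma)$ and violation polynomial in $\Gamma$.*

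**Theorem 1.4.** *Let $r,\lambda,B$ be as in Theorem 1.2. For the k-Median and k-Means objectives, every randomized protocol with $r$ exchanges, $B$ bits and violation $\lambda$ has ratio at least $n/(\lambda(rB)^{O(1)})$. This holds for two machines on the real line, with $k=3$ and $m=O(r^3\log^2B+\log n)$.*

Several of our tools are standard. The cells come from [8, 21], the sampling method from work on zonoids and sensitivities [7, 16], and the rounding argument from [3, 4]. The decaying shares resemble the exponential mechanism [18]. The lower bound uses pointer chasing [17, 19] and polynomial set systems [20]. Round lower bounds for distributed linear programming were proved in [1].

## 2 PRELIMINARIES

Write $[m]=\{1,\dots,m\}$. Distinct points may share a location. The doubling dimension of a point set is the least $D$ such that each of its balls can be covered by $2^D$ balls of half the radius.

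**Definition 2.1 (the OGFkC problem).** The input is a set $C$ of at most $n$ points with a metric $d$, an integer $k\le n$, arbitrary subsets $C_1,\dots,C_m\subseteq C$, and vectors $\alpha,\beta\in[0,1]^m$. A solution is a set $S\subseteq C$ of at most $k$ centers and a map $\phi:C\to S$. Its cost is $\max_v d(v,\phi(v))$. It has *violation* $\lambda$ if every cluster $O=\phi^{-1}(s)$ satisfies
$$\beta_h|O|-\lambda\le|O\cap C_h|\le\alpha_h|O|+\lambda\qquad\text{for all }h\in[m].$$

We assume that a solution with violation 0 exists, and let $(S^*,\phi^*)$ be one of minimum cost $\tau$. The k-Median and k-Means versions minimize the sum of distances and the sum of squared distances, respectively.

**Definition 2.2 (protocols).** The points are partitioned arbitrarily into nonempty sets $M_1,\dots,M_l$, and machine $j$ holds $M_j$. The parameters $n,k,m,\Delta,\alpha,\beta$ are public. After the last exchange, the coordinator outputs a list of centers, and each machine labels each of its points with an index into that list. The labels are not communicated. A protocol has ratio $\rho$ and violation $\lambda$ if, on every input, with probability at least $2/3$ its solution has cost at most $\rho\tau$ and violation $\lambda$.

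Let $\mu=m+1$. The *pattern* of $v$ is the vector $a_v\in\{0,1\}^{\mu}$ with $a_{v,0}=1$, and with $a_{v,h}=1$ exactly when $v\in C_h$. Put $a(P)=\sum_{v\in P}a_v$. A set $O$ is fair exactly when $a(O)$ lies in the convex cone
$$\mathcal F=\{z\in\mathbb R^\mu:\ \beta_hz_0\le z_h\le\alpha_hz_0\text{ for all }h\in[m]\}.$$

A *fractional assignment* gives each point $v$ a probability vector $x_v\in\mathbb R^S$. Its *load* is the matrix $\sum_vx_va_v^{\top}$, whose row $s$ lists the size and the group counts of cluster $s$.

**Lemma 2.3 (after [3, 4]).** *Any fractional assignment can be rounded in polynomial time to an integral assignment within its support, so that each load entry changes by at most $2\Delta+2$.*

*Proof.* Suppose that $F>0$ variables lie strictly between 0 and 1. They belong to at most $F/2$ points. Each variable occurs in at most $\Delta+1$ load entries, so fewer than $F/2$ entries contain more than $2\Delta+2$ of these variables.

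Hence some nonzero change of the $F$ variables preserves those entries and the total of every point. Move in that direction until a variable becomes integral, and repeat. An entry changes only after it has at most $2\Delta+2$ fractional variables left, and each of these then changes by at most 1 in total. □

## 3 OBTAINING CELL SUMMARIES ON EACH MACHINE

Each machine divides its points into cells of small radius and samples patterns from each cell.

Let Greedy-kC be the algorithm of [13], which repeatedly selects the point farthest from those already selected. On any subset of $C$, its radius after $k$ selections is at most $2\tau$. Otherwise there would be $k+1$ points at pairwise distances above $2\tau$, although two of them share an optimal cluster.

For a cell $P$ and a point $v\in P$, define
$$\sigma_v=\max\Big\{\langle y,a_v\rangle:\ \sum_{u\in P}|\langle y,a_u\rangle|\le1\Big\},\qquad \omega_v=\frac{\lceil |P|\sigma_v\rceil}{\sum_{u\in P}\lceil |P|\sigma_u\rceil}.$$
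The value $\sigma_v\in(0,1]$ is computed by a linear program.

> **Algorithm 1: Cell-Summary$(M_j,\epsilon,t)$**
>
> 1. Run Greedy-kC on $M_j$, and let $r_j$ be its radius.
> 2. Continue selecting farthest points until the radius is at most $\epsilon r_j/2$. Call the selected points *representatives*.
> 3. Map each $v\in M_j$ to a nearest representative $\pi(v)$. The nonempty preimages are the *cells*.
> 4. For each cell $P$, draw $t$ points independently from $\omega$. Let $\tilde A_P$ be the list of the vectors $a_v/(t\omega_v)$ of the drawn points.
> 5. For each cell $P$, return its representative $e_P$, the vector $a(P)$, and $\tilde A_P$.

**Lemma 3.1 (after [8]).** *Each machine has at most $k\chi$ cells, and $d(v,\pi(v))\le\epsilon\tau$ for every $v$.*

*Proof.* The distance bound follows from $r_j\le2\tau$. If $\epsilon=2$ or $r_j=0$, Step 2 adds no point. Otherwise, the representatives are more than $\epsilon r_j/2$ apart. The set $M_j$ is covered by $k$ balls of radius $r_j$, and hence by $k(8/\epsilon)^D$ balls of radius $\epsilon r_j/4$. Each of these contains at most one representative. □

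For a list $A$ of vectors in $\mathbb R^\mu$ and a polytope $X\subseteq\mathbb R^{k'}$, define the polytope of loads
$$Z(A,X)=\Big\{\sum_{a\in A}x_aa^{\top}:\ x_a\in X\text{ for each entry }a\text{ of }A\Big\}.$$
Let $A_P=(a_v)_{v\in P}$. The next lemma says that a cell and its sample can reproduce each other's loads exactly, provided that each coordinate of $X$ varies by a factor of at most $K$. The near-linear dependence on $K$ is what gives the optimal leading constant.

**Lemma 3.2.** *Let $k'\le k$, let $\theta_1,\dots,\theta_{k'}>0$, and let $X\subseteq\prod_s[\theta_s,K\theta_s]$ be a nonempty polytope. Let $0<\eta\le1/2$. Let $X'$ be a polytope that contains $x'$ whenever some $x\in X$ satisfies $|x'_s-x_s|\le\eta x_s$ for all $s$. If*
$$t\ge c_1K\mu\,\eta^{-2}\big(k\mu\log(K\mu/\eta)+\log(1/\delta)\big)$$
*for a sufficiently large constant $c_1$, then with probability at least $1-\delta$,*
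$$Z(A_P,X)\subseteq Z(\tilde A_P,X')\qquad\text{and}\qquad Z(\tilde A_P,X)\subseteq Z(A_P,X').$$

*Proof.* Write $A=A_P$ and $\tilde A=\tilde A_P$. After rescaling the coordinates, we may assume that every $\theta_s=1$.

*The sampling probabilities.* Consider the seminorm $y\mapsto\sum_{u\in P}|\langle y,a_u\rangle|$ modulo its null space. By Auerbach's lemma, this space has a basis of at most $\mu$ unit vectors $y_i$ in which every vector of norm at most 1 has all coordinates in $[-1,1]$. Thus $\sigma_v\le\sum_i|\langle y_i,a_v\rangle|$, and so $\sum_v\sigma_v\le\mu$. It follows that $\omega_v\ge\sigma_v/(2\mu)$.

For a $k'\times\mu$ matrix $Y$, let $\|Y\|=\sum_{v\in P}\|Ya_v\|_1$. Applying the definition of $\sigma_v$ to each row of $Y$ gives
$$\|Ya_v\|_1/\omega_v\le2\mu\|Y\|.\tag{1}$$

*Support functions.* For $u\in\mathbb R^{k'}$, put
$$f(u)=\max_{x\in X}\sum_sx_su_s,\qquad f^+(u)=\max_{x\in X}\sum_sx_s(u_s+\eta|u_s|),\qquad\psi=f^+-f.$$
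Both $f$ and $f^+$ are positively homogeneous and $2K$-Lipschitz in the $\ell_1$ norm. If $x$ attains $f(u)$, then $\psi(u)\ge\eta\sum_sx_s|u_s|$. Therefore
$$\psi(u)\ge\eta\|u\|_1,\qquad |f(u)|\le\psi(u)/\eta,\qquad|f^+(u)|\le2\psi(u)/\eta.\tag{2}$$

For any function $F$, write $F_A(Y)=\sum_{a\in A}F(Ya)$. Then $f_A$ is the support function of $Z(A,X)$, and $f^+_A$ is at most the support function of $Z(A,X')$. The same holds for $\tilde A$. It therefore suffices to prove, for all $Y$, that
$$f^+_{\tilde A}(Y)-f_A(Y)\ge0\qquad\text{and}\qquad f^+_A(Y)-f_{\tilde A}(Y)\ge0.\tag{3}$$
All terms vanish when $\|Y\|=0$, so by homogeneity we may assume $\|Y\|=1$.

*One matrix.* Fix $Y$ and let $\Psi=\psi_A(Y)$. By (2), $\Psi\ge\eta$. Put $V=4K\mu$. For $F\in\{f,f^+\}$, the value $F_{\tilde A}(Y)$ is the average of $t$ independent copies of $W=F(Ya_v)/\omega_v$, where $v$ is drawn from $\omega$. By (1) and (2),
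$$\mathbb EW=F_A(Y),\qquad|W|\le V,\qquad\mathbb EW^2\le V\,\mathbb E|W|\le2V\Psi/\eta .$$
Bernstein's inequality gives
$$\Pr\big[|F_{\tilde A}(Y)-F_A(Y)|>\Psi/2\big]\le2\exp\Big(-\frac{t\Psi^2/4}{4V\Psi/\eta+2V\Psi/3}\Big)\le2\exp\Big(-\frac{t\eta^2}{20V}\Big).$$
If neither choice of $F$ deviates this much, both differences in (3) are at least $\Psi/2\ge\eta/2$.

*All matrices.* By (1), both differences are $2V$-Lipschitz in $\|\cdot\|$ for every outcome of the sampling. Modulo the null space, the unit sphere has an $\eta/(4V)$-net of size at most $(1+8V/\eta)^{k\mu}$. By a union bound, with probability at least $1-\delta$ both differences are at least $\eta/2$ on the whole net. Then (3) holds on the whole sphere. □

## 4 DISTRIBUTED ALGORITHM

We use the parameters
$$b=\max\{16k,\lceil\sqrt B\rceil\},\qquad L=2+\lceil\log_b(n/\lambda)\rceil,\qquad t=\lceil c_2b^2k^4\mu^2\log(b\mu n)\rceil,$$
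where $c_2$ is a sufficiently large constant. They satisfy
$$b^{L-1}\ge16kn/\lambda\qquad\text{and}\qquad L\le3+2\log_B(n/\lambda).\tag{4}$$
Algorithm 2 gives the protocol. Its two linear programs are defined in the following subsections.

> **Algorithm 2: Overlap-Fair-kC**
>
> 1. Each machine sends Cell-Summary$(M_j,\epsilon,t)$ to the coordinator.
> 2. The coordinator runs Greedy-kC on all representatives, obtaining centers $S$ and a radius $r_S\le2\tau$.
> 3. Let $G$ be the set of distances between representatives, including 0. The coordinator finds the least $g\in G$ for which $\mathrm{LP}(g)$ is feasible, and a solution $(Q_P)$.
> 4. It sends machine $j$ the allowed centers of each of its cells. It also sends the *quota* $Q_j$, which is $\sum_{P\subseteq M_j}Q_P$ rounded entrywise to multiples of $1/(4n)$.
> 5. Machine $j$ computes a vertex of program (5). It sends the patterns and assignment vectors of its fractionally assigned points.
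> 6. The coordinator rounds these points by Lemma 2.3 and returns their labels.

### 4.1 Computing Quotas in the Coordinator

Fix $g\in G$. For a representative $e$ and a center $s$, let $\mathrm{hop}(e,s)$ be the least $i\in\{0,\dots,L-1\}$ such that
$$d(e,s)\le r_S+(i+1)g.$$
If there is no such $i$, let $\mathrm{hop}(e,s)=L$. Put $w(e,s)=b^{-\mathrm{hop}(e,s)}$. By the triangle inequality, $w(e,s)$ and $w(e',s)$ differ by a factor of at most $b$ whenever $d(e,e')\le g$.

A center $s$ is *allowed* for a cell $P$ if $\mathrm{hop}(e_P,s)<L$. The *home* $s_P$ of $P$ is a center nearest to $e_P$, and it is always allowed. For $i\in\{0,1,2\}$, let $X_i(P,g)$ be the set of $x\in\mathbb R^{S\setminus\{s_P\}}$ satisfying
$$\frac{w(e_P,s)}{2^i\,bk}\le x_s\le2^i\,b\,w(e_P,s)\quad\text{for all }s\ne s_P,\qquad\sum_{s\ne s_P}x_s\le1-\frac{2-i}{2k}.$$
This polytope is nonempty, because it contains the vector of its lower bounds.

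The program $\mathrm{LP}(g)$ asks for one matrix $Q_P\in\mathbb R^{S\times\mu}$ per cell, subject to three conditions:

1. The rows of $Q_P$ other than $s_P$ form an element of $Z(\tilde A_P,X_1(P,g))$.
2. The rows of $Q_P$ sum to $a(P)$.
3. Every row of $\sum_PQ_P$ lies in $\mathcal F$.

With one variable for each sampled vector and each center, this is a linear program of polynomial size.

**Lemma 4.1.** *With probability at least $1-1/n$, all cells $P$ and all $g\in G$ satisfy*
$$Z(A_P,X_0(P,g))\subseteq Z(\tilde A_P,X_1(P,g))\subseteq Z(A_P,X_2(P,g)).$$

*Proof.* The cells, $S$ and $G$ do not depend on the samples. Apply Lemma 3.2 to the pairs $(X_0,X_1)$ and $(X_1,X_2)$, with $K=4b^2k$, $\eta=1/(2k)$ and $\delta=1/(2n^4)$. Its hypothesis on $X'$ holds because
$$\eta\le\tfrac12,\qquad(1+\eta)(1-2\eta)\le1-\eta,\qquad(1+\eta)(1-\eta)\le1.$$
There are at most $n$ cells and $n^2$ values of $g$, so a union bound finishes the proof. □

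For the rest of this section, we assume that these inclusions hold.

**Lemma 4.2.** *Step 3 finds a value $g\le(1+2\epsilon)\tau$.*

*Proof.* Let $o(v)=\pi(\phi^*(v))$ be the representative of the optimal center of $v$, and let $g^*=\max_vd(\pi(v),o(v))$. Then $g^*\in G$, and $g^*\le(1+2\epsilon)\tau$ by Lemma 3.1. We show that $\mathrm{LP}(g^*)$ is feasible.

Using the weights for $g^*$, define the fractional assignment
$$x_{v,s}=\frac{w(o(v),s)}{\sum_{s'\in S}w(o(v),s')}.$$
The vector $x_v$ is the same for all points of one optimal cluster. Each row of the load is thus a nonnegative combination of the vectors $a(O)$ of optimal clusters $O$, and so lies in $\mathcal F$.

Let $v$ lie in the cell $P$. Since $d(o(v),s_P)\le g^*+r_S$, we have $w(o(v),s_P)=1$. Hence the denominator lies in $[1,k]$, and $x_{v,s_P}\ge1/k$. Since $d(o(v),e_P)\le g^*$, we also have
$$\frac{w(e_P,s)}{bk}\le x_{v,s}\le b\,w(e_P,s).$$
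So the non-home coordinates of $x_v$ form a point of $X_0(P,g^*)$. By Lemma 4.1, the matrices $Q_P=\sum_{v\in P}x_va_v^\top$ solve $\mathrm{LP}(g^*)$. □

### 4.2 Obtaining the Final Assignment

Machine $j$ looks for a fractional assignment of $M_j$ that sends each point only to centers allowed for its cell, and that satisfies
$$\Big|\sum_{v\in M_j}x_{v,s}\,a_{v,h}-(Q_j)_{s,h}\Big|\le\frac{\lambda|M_j|}{2n}\qquad\text{for all }s\in S,\ 0\le h\le m.\tag{5}$$

**Lemma 4.3.** *Program (5) is feasible. At any of its vertices, at most $k\mu$ points are fractionally assigned, and their assignment vectors have $\mathrm{poly}(k,m,\log n)$ bits.*

*Proof.* Consider a cell $P$. By Lemma 4.1, there are vectors $x_v\in X_2(P,g)$, for $v\in P$, that produce the non-home rows of $Q_P$. Each has sum at most 1, and we give the remainder to $s_P$. The resulting load is exactly $Q_P$, because the rows of both matrices sum to $a(P)$.

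By (4), each point sends total mass at most $4kb^{1-L}\le\lambda/(4n)$ to centers that are not allowed. Move this mass to the home. Each load entry of machine $j$ changes by at most $\lambda|M_j|/(4n)$. Rounding the quota adds an error of at most $1/(4n)\le\lambda|M_j|/(4n)$. Thus (5) is feasible.

A vertex has at most $|M_j|+k\mu$ nonzero variables. So at most $k\mu$ points are fractional, and together they have at most $2k\mu$ nonzero variables. These variables are the unique solution of a linear system with coefficients in $\{0,1\}$, whose right-hand sides are multiples of $1/(4n)$ of magnitude $O(n)$. Cramer's rule bounds their length. □

*Proof of Theorem 1.1.* Every point is assigned to an allowed center. By Lemmas 3.1 and 4.2 and by (4), the cost is at most
$$\epsilon\tau+r_S+Lg\le\big((2+4\epsilon)\log_B(n/\lambda)+5+7\epsilon\big)\tau,$$
and $5+7\epsilon\le19$.

By (5) and Lemma 2.3, each entry of the final load is within $\lambda/2+2\Delta+2$ of the corresponding entry of $\sum_PQ_P$. The rows of that matrix lie in $\mathcal F$. Each fairness constraint involves two entries, with coefficients of absolute value at most 1. The violation is therefore at most $\lambda+4\Delta+4$.

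If each machine applies Lemma 2.3 itself, the second exchange is not needed. The $l$ rounding errors then add up, giving violation $\lambda+(4\Delta+4)l$.

There are at most $kl\chi$ cells. Each costs one location, $t=B\cdot\mathrm{poly}(k,m,\log n)$ sampled vectors of $O(m+\log n)$ bits each, and $O(k+m\log n)$ further bits. All other messages take $\mathrm{poly}(k,m,\log n)$ bits per machine. Every step runs in polynomial time. □

## 5 LOWER BOUNDS

In the pointer chasing problem, Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$. Let $f_i=f_A$ for odd $i$ and $f_i=f_B$ for even $i$. Put $u_0=1$ and $u_i=f_i(u_{i-1})$. The goal is to compute the parity of $u_p$. We always take $N$ even.

**Theorem 5.1 ([17, Corollary 1.3]).** *There is a constant $c_0\in(0,1]$ such that every randomized protocol for this problem with error at most $1/3$ and at most $p-1$ messages, in which Alice speaks first, communicates at least $c_0N/p$ bits.*

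### 5.1 The Hard Instances

Fix positive integers $r,N,R,\gamma,\lambda$, and put
$$p=2r+5,\qquad k=2R+1,\qquad J=p\gamma .$$
Let $q$ be the least prime that is at least $\max\{J,\lceil N^{1/\gamma}\rceil\}$. It is at most twice this number.

Give each $u\in[N]$ a distinct polynomial of degree less than $\gamma$ over $\mathbb F_q$. Let $W_u\subseteq U=[J]\times\mathbb F_q$ be its graph on $J$ fixed field elements. Then
$$|W_u|=J,\qquad|W_u\setminus W_{u'}|\ge(1-1/p)J\quad\text{for }u\ne u'.\tag{6}$$

**Coordinates and groups.** All points lie at integer locations in $[-2R,2R]$. The odd locations are called *blocks*. For a block $j$, let $j^-$ be its even neighbor nearer to the origin, and let $j^+$ be the other one.

There is one *coordinate* for every triple consisting of a block, a layer in $\{0,\dots,p-1\}$ and an element of $U$. Each coordinate $y$ has two groups, $y^+$ and $y^-$. Thus $m=4Rp^2\gamma q$. We set $\alpha_h=\beta_h=1/m$ for every group.

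We specify points by *signed vectors*. An entry $+1$ at $y$ means membership in $y^+$, and an entry $-1$ means membership in $y^-$. Let $\mathbf e(j,i,u)$ be the indicator vector of $\{j\}\times\{i\}\times W_u$ for $i<p$, and let $\mathbf e(j,p,u)=0$.

**Keys and edges.** An even location $c$ holds
$$T(c)=2k\lambda q\,(18p)^R\,(pN+1)^{|c|/2}$$
points called *keys*. Each key at 0 has signed vector $-\mathbf e(-1,0,1)-\mathbf e(1,0,1)$.

We build the rest outward from the origin. When we reach block $j$, the block-$j$ part of every key at $j^-$ equals $-\mathbf e(j,0,1)$. We add the following points.

- For each $i\in[p]$ and $u\in[N]$, place $T(j^-)$ points at $j$ with signed vector
$$\mathbf e(j,i-1,u)-\mathbf e(j,i,f_i(u)).$$
These are the *edges of step $i$ with tail $u$*. Such an edge is *correct* if $u=u_{i-1}$.
- For every edge at $j$ and every key at $j^-$, place one key at $j^+$, called its *partner*. The block-$j$ part of the partner is the negative of the block-$j$ part of the original point. If there is a next block $j'$ outward, the partner's block-$j'$ part is $-\mathbf e(j',0,1)$. Its other entries are zero.

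This creates $(pN+1)T(j^-)=T(j^+)$ keys, as required. Every key or edge belongs to at most $3J$ groups. The total number of keys and edges is at most $n_0:=8T(2R)$.

Bob holds the edges of even steps and their partners. Alice holds all other edges and keys. Each player can build these points from their own function.

**The planted clusters.** For each even $c$, let $O_c$ contain the keys at $c$. Put the correct edges at $j$ into $O_{j^-}$, and the other edges at $j$ into $O_{j^+}$.

In $O_{j^-}$, the block-$j$ parts of the keys and the correct edges telescope to zero. The block-$j$ parts of all points also sum to zero, because partners cancel. Only $O_{j^-}$ and $O_{j^+}$ contain points with a nonzero block-$j$ part, so the sum in $O_{j^+}$ is zero as well. Hence, for every coordinate $y$, the set $O_c$ has equally many points in $y^+$ and in $y^-$. Call this number $n_{c,y}$. It is at most $n_0$.

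**Padding.** We now make the proportions exact, using only points that the players can build without communication. A *$y$-neutral* point belongs to both $y^+$ and $y^-$ and to no other group. A *blank* point belongs to no group. Both kinds have signed vector zero.

Let $y$ be a coordinate of block $j$. Each player places $y$-neutral points at $j$. Their number is $n_0$ minus the number of that player's keys and edges in $y^+$. Together this gives $2n_0-n_{j^-,y}-n_{j^+,y}$ points, and we give $n_0-n_{c,y}$ of them to $O_c$ for each $c\in\{j^-,j^+\}$. At every other even location $c$, Alice places $n_0$ points that are $y$-neutral, and they join $O_c$.

Each $O_c$ now has exactly $n_0$ points of each group, and at most $(1+m/2)n_0\le mn_0$ points in total. Its size does not depend on $f_A$ or $f_B$. Indeed, its number of keys and edges is fixed, and so is their total number $\sum_yn_{c,y}$ of $+1$ entries, since all sets $W_u$ have size $J$. Alice can therefore add blank points at $c$ until $|O_c|=mn_0$.

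The instance has $kmn_0$ points and $\Delta\le3p\gamma$. The $k$ clusters $O_c$ are fair and have radius at most 1 around $c$. Hence $\tau\le1$.

### 5.2 The k-Center Objective

Consider any solution with violation $\lambda$. In each of its clusters $O$, the signed vectors sum to a vector with entries in $[-2\lambda,2\lambda]$. Let $\kappa_O(c)$ be the number of keys of $O$ at location $c$. For a block $j$, call the pair $(O,j)$ *revealing* if
$$\kappa_O(j^-)>9p\,\big(\kappa_O(j^+)+2\lambda q\big).$$

**Lemma 5.2.** *If $(O,j)$ is revealing, then a strict majority of the edges of step $p$ at $j$ that lie in $O$ have tail $u_{p-1}$.*

*Proof.* Put $E=\kappa_O(j^+)+2\lambda q$. For $i\in[p]$, let $x_i$ be the number of edges of step $i$ at $j$ that lie in $O$, and let $\bar x_i$ be the number of incorrect ones among them. Put $x_0=\kappa_O(j^-)$ and $\bar x_0=0$. Fix a layer $i<p$ of block $j$.

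First sum the signed vectors of $O$ over all $Jq$ coordinates of this layer. The edges at $j$ and the keys at $j^-$ contribute $J(x_{i+1}-x_i)$. Each key at $j^+$ contributes at most $J$ in absolute value. The total is at least $-2\lambda Jq$. Hence $x_{i+1}\ge x_i-E$, and so
$$x_p\ge x_0-pE>8pE.$$

Next sum only over the coordinates of this layer outside $W_{u_i}$. Correct edges and keys at $j^-$ contribute zero. By (6), each incorrect edge of step $i+1$ contributes at least $(1-1/p)J$. Each incorrect edge of step $i$, and each key at $j^+$, contributes at least $-J$. The total is at most $2\lambda Jq$. Hence $(1-1/p)\bar x_{i+1}\le\bar x_i+E$, and so
$$\bar x_p\le pE\,(1-1/p)^{-p}\le4pE<x_p/2.\qquad\square$$

**Lemma 5.3.** *If no pair is revealing, some cluster contains at least $2\lambda q$ keys at each of the locations $-2R$ and $2R$. In particular, the cost is at least $2R$.*

*Proof.* Some cluster $O$ has $\kappa_O(0)\ge T(0)/k=2\lambda q(18p)^R$. If $(O,j)$ is not revealing and $\kappa_O(j^-)\ge36p\lambda q$, then
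$$\kappa_O(j^+)\ge\frac{\kappa_O(j^-)}{9p}-2\lambda q\ge\frac{\kappa_O(j^-)}{18p}.$$
By induction, $\kappa_O(\pm2i)\ge2\lambda q(18p)^{R-i}$ for $0\le i\le R$. □

**Lemma 5.4.** *Let $n\ge kmn_0$. Suppose that a protocol with $r$ exchanges and $B$ bits returns, on each of these instances and with probability at least $2/3$, a solution with violation $\lambda$ that has a revealing pair. Then*
$$B+k^2\lceil\log(n+1)\rceil+1\ge c_0N/p.$$

*Proof.* Alice simulates the coordinator and her own machine, and Bob simulates the other machine. Counting an empty first message from Alice, this takes $2r+1$ messages.

Bob then sends the number of his keys in each cluster at each even location. Alice now knows all values $\kappa_O(c)$ and finds a revealing pair. Since $p$ is odd, she holds all edges of step $p$. By Lemma 5.2, their labels determine $u_{p-1}$. She announces the parity of $f_A(u_{p-1})$. The players have used $2r+3\le p-1$ messages, so Theorem 5.1 applies. □

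*Proof of Theorem 1.2.* Choose
$$N=2\lceil12pB/c_0\rceil,\qquad\Lambda=18p(pN+1)=O(r^3B),\qquad R=\lfloor\log_\Lambda(n/\lambda)\rfloor-4 .$$
If $R<1$, the claimed bound is trivial. Otherwise $k\le3R\le3\log n$, which gives $64k^2Rp^2\le576Bp^2\le\Lambda$. We also have $\gamma\le\Lambda$ and $q\le2pN\le\Lambda$. The number of points is therefore
$$kmn_0=64k^2Rp^2\cdot\gamma q^2\cdot\lambda\Lambda^R\le\lambda\Lambda^{R+4}\le n .$$
The parameters $k$, $\Delta$ and $m$ satisfy the stated bounds.

Suppose that the protocol has ratio below $2R$. Since $\tau\le1$, Lemma 5.3 shows that each successful output has a revealing pair. Lemma 5.4 and $B\ge\log^3n$ then give $20B\ge c_0N/p\ge24B$, a contradiction. So the ratio is at least $2R\ge2\log_\Lambda(n/\lambda)-10$. □

*Proof of Corollary 1.3.* (a) For the upper bound, apply Theorem 1.1 with $\epsilon=2$, $\lambda=1$ and $B=\log n$. For the lower bound, suppose that the communication is $O((kml\log n)^a)$ for an integer $a$. Apply Theorem 1.2 with $\gamma=4a+3$ and $B=\lceil\log n\rceil^\gamma$. Then $\Delta=O(1)$, $k=O(\log n)$ and $m=O(\log^2n)$. The protocol thus uses $O(\log^{4a}n)$ bits, which is at most $B$ for large $n$.

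(b) For the upper bound, apply Theorem 1.1 with $\epsilon=1/\log n$ and $\lambda=1$, dividing $B$ by a suitable power of $\log n$. For the lower bound, apply Theorem 1.2 with $\gamma=\lfloor\log B\rfloor$. Then $m=O(\log^3n)$, and the permitted violation is $O(\log n)$.

(c) For ratio $\rho$, use the construction with $R=\lfloor\rho/2\rfloor+1$, $\gamma=\lfloor\log N\rfloor$ and $\lambda=N^{O(1)}$. Then $\Gamma=\Theta(N)$, $m=O(\log^2N)$ and $n=N^{O(1)}$. Lemmas 5.3 and 5.4 give $B=\Omega(N)$. □

### 5.3 The k-Median and k-Means Objectives

For these objectives one block on each side is enough, because we can make it expensive for a cluster to contain keys at two locations.

*Proof of Theorem 1.4.* Take $N$ and $\Lambda$ as in the proof of Theorem 1.2. Build the instance with $R=1$ and $\gamma=\lfloor\log B\rfloor$. It has $k=3$, $m=O(r^3\log^2B)$ and $n_0=48\lambda q\Lambda$.

Make each key the root of a complete binary tree of depth $H\ge1$. The other nodes are new points at the same location, held by Alice. For each $c\in\{-2,0,2\}$ and each $0\le i<H$, add two coordinates. Every node of depth $i$ at $c$ has $+1$ in both. Its first child has $-1$ in the first, and its second child has $-1$ in the second. There are now $m'=m+12H$ groups.

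Add each tree to the planted cluster of its root. The two groups of each new coordinate then have equal counts in each planted cluster. These counts do not depend on the input and are at most $n_1:=2^{H+1}n_0$. By placing neutral and blank points at $c$, Alice raises every group count in $O_c$ to $n_1$ and the size of $O_c$ to $m'n_1$. This is possible because $mn_0+n_1+m'n_1/2\le m'n_1$.

Set all fairness bounds to $1/m'$. The planted solution is fair. Only points at odd locations contribute to its cost, so the optimum is at most $3mn_0$ for both objectives.

Now consider a solution with violation $\lambda$ and no revealing pair. The arguments of Section 5.2 use only the old coordinates, so they still apply. By Lemma 5.3, some cluster $O$ has at least $2\lambda q\ge5\lambda$ keys at each of $-2$ and $2$.

At either location, let $\nu_i$ be the number of nodes of depth $i$ in $O$. The two coordinates of depth $i$ give $\nu_{i+1}\ge2\nu_i-4\lambda$. Hence
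$$\nu_H\ge2^H(\nu_0-4\lambda)\ge2^H\lambda .$$
The center of $O$ is at distance at least 2 from one of the two locations, so the solution costs at least $2^H\lambda$.

Choose the largest $H$ for which the number $3m'n_1$ of points is at most $n$. If no $H\ge1$ qualifies, the theorem is trivial. Otherwise $2^H\ge n/(\lambda\Lambda^{O(1)})$. A protocol with ratio below $2^H\lambda/(3mn_0)$ would produce a revealing pair, contradicting Lemma 5.4 as before. The ratio is thus at least
$$\frac{2^H\lambda}{3mn_0}\ge\frac{n}{\lambda\Lambda^{O(1)}}=\frac{n}{\lambda(rB)^{O(1)}}.\qquad\square$$

## 6 CONCLUSIONS

Whether distributed fair k-Center can be as accurate as sequential fair k-Center depends on the structure of the groups. For disjoint groups in doubling metrics, almost nothing is lost [21]. For overlapping groups and constantly many rounds, every constant ratio requires communication linear in the number of patterns. With polynomial communication the optimal ratio is $\Theta(\log n/\log\log n)$, and two exchanges attain it.

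Several questions remain open. We have not optimized the polynomial factors in Theorem 1.1, and our bounds leave an additive gap when $B=n^{\Omega(1)}$. Our hard instances need more groups as the number of exchanges grows, so they do not cover protocols with as many exchanges as groups. We also do not know whether a single exchange can achieve the same trade-off with a violation independent of the number of machines.
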